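# Two-sided mean-square bounds for matrix quadratic forms in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the inequalities of Lei and Lin for matrix-valued quadratic forms $\sum_\ell X_\ell G_\ell X_\ell^T$ can be improved. For independent centered entries with comparable variances, we determine the mean-square operator norm of the cross-term part up to constant factors. The result holds for all coefficient matrices and all entry distributions, for symmetric and asymmetric layers. The main tool is a Khintchine inequality for sums of independent rank-one matrices, which has no logarithmic factor when the weak variance is polynomially small. As applications, we remove a factor $L^{1/2}$ and several logarithms from the known bound, in mean square, and show by examples that the remaining terms are necessary. For orthogonal coefficients we also find how many layers are needed to reach the Gaussian rate with between two and four moments.

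## 1 Introduction

A multi-layer network is a collection of graphs on one set of nodes. Subtracting the means of the adjacency matrices leaves independent noise matrices $X_1,\dots,X_L$. Lei and Lin (2023) estimate communities from the sum of the squared adjacency matrices with its diagonal removed. Their analysis rests on general upper bounds for $\sum_\ell X_\ell H_\ell$ and $\sum_\ell X_\ell G_\ell X_\ell^T$, where $H_\ell$ and $G_\ell$ are arbitrary fixed matrices. Lei, Zhang and Zhu (2024) showed, under the low-degree conjecture, that the resulting density condition is nearly optimal among efficient methods. Here we ask about the optimality of the inequalities themselves.

The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) and its iterates (Haagerup and Pisier, 1993; Bandeira et al., 2025) determine such norms up to logarithmic factors. These factors can often be removed when the summands are small (Bandeira et al., 2023; Brailovskaya and van Handel, 2024). The sharpest general upper bound we know, due to Tropp (2026), still pays the size of the largest summand times the logarithm of the dimension. That term can dominate for sparse or heavy-tailed layers.

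Matching bounds are known for matrices with independent entries and no coefficient matrices (Seginer, 2000; see also arXiv:2612.28522). Vershynin (2011) allows one coefficient matrix and gives an upper bound under $4+\epsilon$ moments. Scalar sparse quadratic forms are treated by Zhou (2019) and He et al. (2024).

Our first contribution, in Section 3, concerns sums of independent centered rank-one matrices. We show that the Khintchine *lower* bound gives the true order whenever the weak variance is smaller by a power of an effective dimension. The summands may be unbounded and differently distributed.

Our second contribution, in Section 4, is a two-sided formula for the cross-term part of the quadratic form, assuming comparable variances. Its lower bound holds for each choice of coefficients and distributions separately. It yields explicit rates under Bernstein and moment conditions. Our bounds are in mean square, whereas those of Lei and Lin hold with probability $1-O((L+n)^{-1})$.

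## 2 Noise terms in multi-layer networks

Let $X_1,\dots,X_L$ be independent $n\times r$ matrices with centered entries, where $n\ge4$. In the *asymmetric case* all entries are independent. In the *symmetric case* $r=n$, each $X_\ell$ is symmetric, and the entries on and above the diagonal are independent. Expand
$$
S=\sum_\ell X_\ell G_\ell X_\ell^T=\sum_{\ell,i,j,i',j'}X_{\ell,ij}X_{\ell,i'j'}G_{\ell,jj'}\,e_ie_{i'}^T. \tag{1}
$$
Let $S_2$ collect the terms whose two random factors are the same variable, and let $S_1=S-S_2$. When every $G_\ell=I$, the matrix $S_1$ is $S$ with its diagonal removed.

We stack the layers by writing $N=Lr$, $X=[X_1,\dots,X_L]$ and $G=\operatorname{diag}(G_1,\dots,G_L)$. Then $S=XGX^T$, and $\sum_\ell X_\ell H_\ell=XH$ for a matrix $H$ with $N$ rows. We write $\|\cdot\|$ for the operator norm and $\|W\|_{L^2}=(\mathbb E\|W\|^2)^{1/2}$.

A variable $\xi$ is $(v,R)$-Bernstein if $\mathbb E|\xi|^k\le\frac v2k!R^{k-2}$ for all integers $k\ge2$. Let $\sigma_1^2=\sum_\ell\|G_\ell\|^2$, let $\sigma_2$ be the largest Euclidean norm of a row or column of $G$, and let $\sigma_3=\max|G_{jj'}|$. Put $\lambda=\log(n+N)$. For symmetric layers with Bernstein entries, Theorem 4 of Lei and Lin bounds $\|S_1\|$ by a multiple of
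$$
vn\sigma_1\lambda+R\sqrt{vLn}\,\sigma_2\lambda^{3/2}+R^2\sigma_3\lambda^2, \tag{2}
$$
plus terms involving the Bernstein parameters of products of entries. Our two-sided results replace these tail conditions by a condition on variances.

**Assumption 1.** Every entry has variance at most $v$. Every entry has variance at least $c_0v$, except possibly the diagonal entries in the symmetric case.

This covers multi-layer block models whose edge probabilities are of a common order and at most $1/2$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $c_0>0$.

## 3 A Khintchine inequality for rank-one sums

Let $M=\sum_kZ_k$ be a finite sum of independent, centered, square-integrable random matrices. Define
$$
\sigma^2=\mathbb E\Big\|\sum_kZ_kZ_k^T\Big\|+\mathbb E\Big\|\sum_kZ_k^TZ_k\Big\|,\qquad
\sigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E(x^TMy)^2,\qquad F^2=\mathbb E\|M\|_F^2 .
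$$
The expectations in $\sigma$ are outside the norms, so $\sigma$ detects features such as nodes of unusually high degree. The ratio $F/\sigma_*$ serves as an effective dimension.

**Theorem 1.** *Suppose each $Z_k$ has rank at most one almost surely. Then for every $\delta\in(0,1]$,*
$$
\sigma/3\;\le\;\|M\|_{L^2}\;\le\;C\delta^{-1/2}\sigma+C_\delta F^{\delta}\sigma_*^{1-\delta},
$$
*where $C$ is absolute and $C_\delta$ depends only on $\delta$.*

The proof is in Appendix A. After symmetrization, we regard $M$ as a multiplication operator on low-degree polynomials in random signs. The main work concerns the large summands. We join two of them when their left or right singular vectors are correlated. Small weak variance makes this graph locally sparse, and local sparsity lets us split the operator into two parts, each controlled by one term of $\sigma$.

Several ideas come from earlier work. The splitting into raising and lowering operators follows Haagerup and Pisier (1993), and operators indexed by small subsets appear in Wein et al. (2019). Our partition is modeled on the decomposition of sparse graphs in Le et al. (2017), and our tangles on those of Bordenave (2020).

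**Example 1 (The factor $\delta^{-1/2}$ is sharp).** Let $M$ be an $n\times n$ diagonal matrix. Each diagonal entry is a sum of $q$ independent variables, which take each of the values $\pm1$ with probability $n^{-1/q}$ and vanish otherwise. Some entry equals $q$ with probability at least $1/2$, while $\sigma^2\le2q$. For $\delta=1/(2q)$,
$$
F^\delta\sigma_*^{1-\delta}=\sqrt{2q}\,n^{-1/(4q)}\to0\qquad(n\to\infty).
$$
Hence the coefficient of $\sigma$ must be at least of order $\delta^{-1/2}$, whatever $C_\delta$ is.

## 4 Two-sided matrix inequalities

Let $Y,\tilde Y$ be independent $n\times N$ matrices with independent entries, where $Y_{ij}$ and $\tilde Y_{ij}$ have the law of $X_{ij}$. Let $A,B$ be fixed matrices with columns $a_1,\dots,a_n$ and $b_1,\dots,b_n$. The forms studied by Lei and Lin have $A=B=I_n$.

### 4.1 Linear forms with coefficients on both sides

**Theorem 2.** *Let Assumption 1 hold, and let $H$ have rows $h_j^T$. In the asymmetric case with any $A$, and in the symmetric case with $A=I_n$,*
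$$
\|AXH\|_{L^2}^2\asymp\mathbb E\Big\|\sum_{i,j}Y_{ij}^2\|h_j\|^2a_ia_i^T\Big\|+\mathbb E\Big\|\sum_{i,j}Y_{ij}^2\|a_i\|^2h_jh_j^T\Big\| . \tag{3}
$$

This follows from Theorem 1 with $\delta=1/2$. For i.i.d. entries and identity matrices $A,H$, it is the mean-square form of Seginer's theorem. Example 1 has the form $\sum_{\ell\le q}X_\ell I_n$, so the lower bound on the variances cannot simply be dropped.

### 4.2 Quadratic forms

Define nonnegative diagonal $N\times N$ matrices $D,\tilde D$ by
$$
D_j^2=\sum_iY_{ij}^2\|a_i\|^2,\qquad \tilde D_j^2=\sum_i\tilde Y_{ij}^2\|b_i\|^2 .
$$
Set $\Gamma_0=\|DG\tilde D\|_{L^2}$ and
$$
\Gamma_1^2=\mathbb E\Big\|\sum_{i,j,j'}Y_{ij}^2G_{jj'}^2\tilde D_{j'}^2\,a_ia_i^T\Big\|,\qquad
\Gamma_2^2=\mathbb E\Big\|\sum_{i,j,j'}\tilde Y_{ij'}^2G_{jj'}^2D_j^2\,b_ib_i^T\Big\| .
$$

**Theorem 3.** *Let Assumption 1 hold, and let $G_1,\dots,G_L$ be arbitrary.*

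*(a) In both the symmetric and the asymmetric case, with $A=B=I_n$,*
$$
\|S_1\|_{L^2}\asymp\Gamma_0+\Gamma_1+\Gamma_2 .
$$

*(b) In the asymmetric case, for all $A$ and $B$,*
$$
\|AYG\tilde Y^TB^T\|_{L^2}\asymp\Gamma_0+\Gamma_1+\Gamma_2 .
$$

Theorems 2 and 3 are proved in Appendix B. The three quantities depend only on the squared entries. In part (a), $\Gamma_1^2$ and $\Gamma_2^2$ are expected maxima of $n$ nonnegative scalar sums. Since $DG\tilde D$ is block diagonal, $\Gamma_0$ involves a maximum over single layers. Thus noise accumulates across layers only through scalar sums.

### 4.3 Bernstein entries

The next two results do not need a lower bound on the variances. They are proved in Appendix C.

**Corollary 4.** *If the entries are $(v,R)$-Bernstein with $v\le R^2$, then in both cases*
$$
\|S_1\|_{L^2}\le C\Big[v\big(n\|G\|+\sqrt n\|G\|_F\big)+R\sqrt{vn}\,\sigma_2\lambda+R^2\sigma_3\lambda^2\Big]. \tag{4}
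$$

For $r=n$ the first term is at most $2vn\sigma_1$. Relative to (2), the first term therefore loses its logarithm and the second loses a factor $\sqrt{L\lambda}$.

**Example 2 (All three terms are needed).** Let $r=n$ be a power of two, and let $L\le n^a$ for a fixed $a$. Let each entry be standard Laplace with probability $1/n$ and zero otherwise, so that $(v,R)=(2/n,1)$. With constants depending on $a$,
$$
\|S_1\|_{L^2}\asymp
\begin{cases}\sqrt L+\log^2n&\text{if every }G_\ell=I_n,\\ \sqrt L+\log n&\text{if every }G_\ell\text{ is a normalized Hadamard matrix.}\end{cases}
$$
The upper bounds follow from (4). For the lower bounds, replacing the maximum in $\Gamma_1$ by an average gives $\Gamma_1\gtrsim\sqrt L$. Also $\mathbb P(D_j\ge\frac13\log n)\ge\frac12n^{-1/3}$, independently over $j$.

- For the identity, this gives $\max_jD_j\tilde D_j\gtrsim\log^2n$ with probability bounded below.
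- For the Hadamard matrix, Jensen's inequality in $\tilde Y$ gives $\Gamma_0^2\ge2\,\mathbb E\max_jD_j^2\gtrsim\log^2n$.

So neither power of $\lambda$ in (4) can be lowered.

**Remark 1 (Sparse Bernoulli layers).** Centered Bernoulli entries with parameters at most $\rho$ are $(\rho,1)$-Bernstein. If $r=n$ and $\|G_\ell\|\le1$, then (4) gives $\|S_1\|_{L^2}\lesssim L^{1/2}n\rho+\lambda^2$. The sparse refinement of Lei and Lin (their Theorem 5) treats only $G_\ell=I_n$.

### 4.4 Heavy-tailed entries

**Corollary 5.** *Let $2<\alpha\le4$ and $r=n$, and let each $G_\ell$ be orthogonal. In both cases, the supremum of $\|S_1\|_{L^2}$ over centered entries with $\mathbb E|X_{ij}|^\alpha\le2$ is comparable, up to absolute constants, to*
$$
n\sqrt L+\sqrt n\,(n^2L)^{1/\alpha}.
$$
*The upper bound needs only $\|G_\ell\|\le1$.*

The Gaussian rate $n\sqrt L$ therefore holds uniformly over this class exactly when $L\gtrsim n^{(4-\alpha)/(\alpha-2)}$, with constants depending on $\alpha$.

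**Remark 2 (A second benefit of diagonal removal).** Take $G_\ell=I_n$ and the extremal law of Appendix C. With probability bounded below, one large entry makes $\|S_2-\mathbb ES_2\|\gtrsim(n^2L)^{2/\alpha}$. For $\alpha<4$ this is of larger order than $n\sqrt L$, however large $L$ is. Deleting the diagonal can thus achieve the Gaussian rate where subtracting its exact expectation cannot.

## 5 Discussion

Theorem 1 also applies outside networks. Let $\xi_1,\dots,\xi_m$ be i.i.d. isotropic vectors in $\mathbb R^n$, with $m\ge n$. Assume $\|\xi_k\|^2\le Kn$ and $\mathbb E|\langle\xi_k,x\rangle|^{2+\eta}\le K$ for all unit $x$, where $0<\eta\le2$. Put $\mathcal E=\mathbb E\|\sum_k\xi_k\xi_k^T-mI\|$, and take $Z_k=\pm\xi_k\xi_k^T$ with random signs. With constants depending on $K$ and $\eta$,
$$
F\lesssim n\sqrt m,\qquad\sigma_*^2\lesssim mn^{1-\eta/2},\qquad\sigma^2\lesssim n(m+\mathcal E).
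$$
Symmetrization and Theorem 1 with $\delta=\eta/4$ give $\mathcal E\lesssim\sqrt{n(m+\mathcal E)}$, and hence $\mathcal E/m\lesssim\sqrt{n/m}$. Tikhomirov (2018) obtained this rate under more than four moments.

Two questions remain. We have not determined the tail probabilities of $\|S_1\|$. We also have no two-sided formula for strongly inhomogeneous variances.

## Appendix A. Proofs for rank-one sums

**Notation.** Write $Z_k=z_kx_ky_k^T$ with $z_k\ge0$ and unit vectors $x_k,y_k$. Let $\varepsilon_k$ be independent random signs, and put $M_\varepsilon=\sum_k\varepsilon_kZ_k$. Define
$$
\Sigma^2=\max\Big\{\Big\|\sum_kz_k^2x_kx_k^T\Big\|,\Big\|\sum_kz_k^2y_ky_k^T\Big\|\Big\},\qquad
\hat\sigma^2=\sup_{\|x\|=\|y\|=1}\sum_k(x^TZ_ky)^2\le\Sigma^2 .
$$
In A.1 and A.2 the $Z_k$ are deterministic and $p\ge2$ is an integer.

### A.1 The raising operator

Consider families of vectors $\psi=(\psi_J)$ indexed by sets $J$ of fewer than $p$ indices, with $\|\psi\|^2=\sum_J\|\psi_J\|^2$. Define
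$$
(T\psi)_U=\sum_{l\in U}Z_l\psi_{U\setminus l},\qquad |U|\le p .
$$
Define $T'$ in the same way from the transposes $Z_l^T$.

**Lemma 6.**

*(i) $\mathbb E\|M_\varepsilon\|\le(\|T\|+\|T'\|)^{1-1/p}\big(\sum_kz_k^2\big)^{1/(2p)}$.*

*(ii) Both $\|T\|^2$ and $\|T'\|^2$ are at most $\Sigma^2+(p-1)\Sigma\hat\sigma$.*

*Proof.* (i) Identify $\psi$ isometrically with the polynomial $\sum_J\psi_J\prod_{k\in J}\varepsilon_k$. Multiplying by $M_\varepsilon$ gives the polynomial with coefficients
$$
(T\psi)_U+\sum_{l\notin U}Z_l\psi_{U\cup l}.
$$
The second map is a restriction of the adjoint of $T'$. So multiplication by $M_\varepsilon$, and likewise by $M_\varepsilon^T$, has norm at most $\beta=\|T\|+\|T'\|$ on polynomials of degree below $p$.

Apply this $p-1$ times to the columns of $M_\varepsilon$. The alternating product $P=\cdots M_\varepsilon M_\varepsilon^TM_\varepsilon$ of $p$ factors then satisfies
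$$
\mathbb E\|M_\varepsilon\|^{2p}\le\mathbb E\|P\|_F^2\le\beta^{2p-2}\sum_kz_k^2 .
$$

(ii) Put $f_{J,l}=z_l\langle y_l,\psi_J\rangle$, so that $\sum_lf_{J,l}^2\le\Sigma^2\|\psi_J\|^2$. Expanding each $\|(T\psi)_U\|^2$ and using $2|ab|\le a^2+b^2$ gives
$$
\|T\psi\|^2\le\sum_J\sum_{l\notin J}f_{J,l}^2\Big(1+\sum_{k\in J}|\langle x_k,x_l\rangle|\Big).
$$
For each $k$, Cauchy–Schwarz gives
$$
\sum_lf_{J,l}^2|\langle x_k,x_l\rangle|=\sum_l|f_{J,l}|\,|x_k^TZ_l\psi_J|\le\Sigma\hat\sigma\|\psi_J\|^2 .
$$
This proves the bound for $T$, and transposition gives it for $T'$. ∎

### A.2 Large summands

Suppose that $\Sigma\le1$ and every $z_k>p^{-3}$. For each unit vector $x$ and each $\eta>0$,
$$
\#\{k:|\langle x_k,x\rangle|>\eta\}\le p^6\eta^{-2}, \tag{5}
$$
and the same holds for the $y_k$.

Distinct indices $k,l$ are *left neighbors* if $|\langle x_k,x_l\rangle|>p^{-9}$. They are *right neighbors* if $|\langle y_k,y_l\rangle|>p^{-9}$. Let $\mathcal G$ be the graph joining neighbors of either kind. Let $\tau$ be the smallest odd integer with $4^\tau\ge p$. For $a\notin Q$, let $\mathcal B(a,Q)$ be the ball of radius $\tau$ about $a$ after the vertices in $Q$ are deleted from $\mathcal G$.

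**Definition.** A *$q$-tangle* is a pair $(a,Q)$ with $a\notin Q$ and $|Q|=q$, such that every member of $Q$ has both a left and a right neighbor in $\mathcal B(a,Q)$.

**Lemma 7.** *If $\Sigma\le1$, every $z_k>p^{-3}$, and there is no $q$-tangle, then $\|T\|,\|T'\|\le8\sqrt q$.*

*Proof.* The hypotheses are invariant under transposition, so we treat $T$. Its terms are indexed by *moves* $(J,l)$ with $|J|<p$ and $l\notin J$. We call $l$ the label of the move. Two distinct moves $(J,l)$ and $(J',l')$ are

- *left linked* if $J\cup l=J'\cup l'$ and $|\langle x_l,x_{l'}\rangle|>1/p$;
- *right linked* if $J=J'$ and $|\langle y_l,y_{l'}\rangle|>p^{-9}$.

The moves linked to $(J,l)$ on a given side have distinct labels. These labels are neighbors of $l$ on that side.

**Step 1: Every nonempty set of moves contains one with fewer than $8q$ left links, or fewer than $8q$ right links, within the set.**

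Suppose a set $\mathcal C$ violates this, and fix $(J_0,a)\in\mathcal C$. The *level* of an index is its distance from $a$ in $\mathcal G$. Consider walks $(J_0,l_0),\dots,(J_t,l_t)$ in $\mathcal C$ such that $l_0=a$, odd steps use left links, even steps use right links, and each $l_s$ has level $s$. Let $W_t$ be the set of final labels of such walks. Then $|W_1|\ge8q$.

Let $1\le t<\tau$. We take $t$ odd; for even $t$, interchange left and right. Every $l\in W_t$ has a left neighbor at level $t-1$.

Call $l\in W_t$ *blocked* if it has a right neighbor $\nu(l)$ at level at most $t$. Suppose at least $4q$ labels are blocked. Mark each index independently with probability $1/2$, and retain the blocked labels $l$ for which $l$ is marked and $\nu(l)$ is not. The expected number retained is at least $q$. Hence there is a set $Q$ of $q$ blocked labels with $\nu(Q)\cap Q=\emptyset$. Deleting $Q$ does not change the level of any remaining index of level at most $t$, so $(a,Q)$ is a tangle. Thus fewer than $4q$ labels are blocked.

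Next, an index at level $t+1$ has at most $q$ right neighbors in $W_t$. Otherwise we could delete $q$ of them while keeping the index at level $t+1$, and the deleted set would give a tangle.

A walk ending in an unblocked label has at least $8q$ extensions with distinct labels at level $t+1$. Therefore
$$
q|W_{t+1}|\ge8q\,(|W_t|-4q).
$$
By induction $|W_{t+1}|\ge4|W_t|$, and so $|W_\tau|\ge4^\tau\ge p$.

On the other hand, every walk satisfies $J_s\subseteq J_0\cup\{l_0,\dots,l_{s-1}\}$. Step $\tau$ uses a left link, so $l_\tau\in J_{\tau-1}$. The labels of a walk are distinct, and hence $l_\tau\in J_0$. This gives $|W_\tau|\le|J_0|<p$, a contradiction.

**Step 2: Partitioning the moves.**

First remove all moves with no left links, and assign them type 1. Then use Step 1 to remove the other moves one at a time. Assign type 1 to a move that has fewer than $8q$ left links when it is removed. Assign type 2 otherwise, in which case it has fewer than $8q$ right links at that time.

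Color greedily in reverse order of removal. The type 1 moves split into $8q$ classes with no left links inside a class. The type 2 moves split into $8q$ classes with no right links inside a class.

Fix $U$. Within one type 1 class, the moves $(U\setminus l,l)$ give at most $p$ unit vectors $x_l$, whose pairwise inner products are at most $1/p$ in absolute value. Their Gram matrix has norm at most 2. Summing over classes,
$$
\Big\|\sum_{l:\,(U\setminus l,l)\text{ of type 1}}x_lx_l^T\Big\|\le16q. \tag{6}
$$

Fix $J$. If $(J,l)$ has type 2, it had a left link at the start, so $|\langle x_l,x_k\rangle|>1/p$ for some $k\in J$. By (5) there are at most $p^9$ such $l$. Within one class, the Gram matrix of the $y_l$ again has norm at most 2. Hence
$$
\Big\|\sum_{l:\,(J,l)\text{ of type 2}}y_ly_l^T\Big\|\le16q. \tag{7}
$$

**Step 3: Bounding the two parts.**

Write $T=T_1+T_2$ according to type. By (6) and $\sum_lz_l^2y_ly_l^T\preceq I$,
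$$
\|T_1\psi\|^2\le16q\sum_J\sum_lz_l^2\langle y_l,\psi_J\rangle^2\le16q\|\psi\|^2 .
$$
Since $\sum_lz_l^2x_lx_l^T\preceq I$, we have $\|\sum_lc_lz_lx_l\|^2\le\sum_lc_l^2$ for all scalars $c_l$. Together with (7), this gives
$$
\|T_2\psi\|^2\le\sum_{(J,l)\text{ of type 2}}\langle y_l,\psi_J\rangle^2\le16q\|\psi\|^2 . \qquad∎
$$

### A.3 Proof of Theorem 1

Symmetrization gives $\frac12\|M_\varepsilon\|_{L^2}\le\|M\|_{L^2}\le2\|M_\varepsilon\|_{L^2}$. Applying Jensen's inequality in the signs to $M_\varepsilon M_\varepsilon^T$ and to $M_\varepsilon^TM_\varepsilon$ gives $\|M_\varepsilon\|_{L^2}^2\ge\sigma^2/2$. The lower bound follows.

For the upper bound, assume $\sigma_*>0$ and put $d=F/\sigma_*\ge1$. We have $\|M\|_{L^2}\le F\le d\,F^\delta\sigma_*^{1-\delta}$. So we may assume that $d$ exceeds any constant depending on $\delta$. Below, $o(1)$ refers to $d\to\infty$ with $\delta$ fixed, uniformly in everything else.

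Rescale so that $\sigma+F^\delta\sigma_*^{1-\delta}=1/20$. Then $\sigma_*\le d^{-\delta}$ and $F\le d/20$. Set
$$
p=\lceil\log d\rceil,\qquad q=\lceil3/\delta\rceil .
$$
Call $k$ *large* if $z_k>p^{-3}$, and *small* otherwise. By Markov's inequality,
$$
\Sigma\le1\quad\text{and}\quad\sum_kz_k^2\le d^2 \tag{8}
$$
hold together with probability at least $1-2/400$.

**Step 1: Small summands.** Let $M_{\rm s}$ and $\hat\sigma_{\rm s}$ denote $M_\varepsilon$ and $\hat\sigma$ computed from the small summands. Lemma 6 and Hölder's inequality give
$$
\mathbb E\|M_{\rm s}\|\le(2\sqrt p\,\sigma)^{1-1/p}F^{1/p}\le e\sqrt p .
$$
The map $t\mapsto t^2$ is $2p^{-3}$-Lipschitz on $[-p^{-3},p^{-3}]$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) therefore give
$$
\mathbb E\hat\sigma_{\rm s}^2\le\sigma_*^2+8p^{-3}\,\mathbb E\|M_{\rm s}\|=o(p^{-2}).
$$
So $\hat\sigma_{\rm s}\le1/p$ with probability $1-o(1)$. When this and (8) hold, Lemma 6 gives $\mathbb E_\varepsilon\|M_{\rm s}\|\le2\sqrt2\,e$.

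**Step 2: Tangles are unlikely.** Form $\mathcal G$ on the large indices. Define the deterministic functions $\varphi_k(x,y)=\mathbb E(x^TZ_ky)^2$. For a set $\mathcal B$ of large indices, put
$$
\pi_k(\mathcal B)=p^{42}\sum_{l,l'\in\mathcal B}\varphi_k(x_l,y_{l'}),\qquad\text{so that}\qquad\sum_k\pi_k(\mathcal B)\le p^{42}|\mathcal B|^2\sigma_*^2 .
$$

Fix $a\notin Q$ with $|Q|=q$. Let $\Omega_{a,Q}$ be the event that $a$ is large and that $\Sigma$, computed without the summands in $Q$, is at most 1. This event and the ball $\mathcal B(a,Q)$ depend only on $(Z_k)_{k\notin Q}$.

If a large index $k$ has a left neighbor $l$ and a right neighbor $l'$, then $|x_l^TZ_ky_{l'}|>p^{-21}$. Independence and Chebyshev's inequality thus give
$$
\mathbb P\big(\Sigma\le1,\ (a,Q)\text{ is a tangle}\big)\le\mathbb E\Big[\mathbf 1_{\Omega_{a,Q}}\prod_{k\in Q}\pi_k(\mathcal B(a,Q))\Big].
$$

Inside this expectation we may enlarge $\mathcal B(a,Q)$ to $\mathcal B(a,\emptyset)$. On $\Omega_{a,Q}$, applying (5) to the indices outside $Q$ shows that every vertex of $\mathcal G$ has degree at most $2p^{24}+q$. Hence
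$$
|\mathcal B(a,\emptyset)|\le b:=(3p^{24})^\tau=d^{o(1)} .
$$
We may therefore also enlarge $\Omega_{a,Q}$ to the event that $a$ is large and $|\mathcal B(a,\emptyset)|\le b$. Now neither the event nor the ball depends on $Q$. Summing over $Q$ and then over $a$ gives
$$
\mathbb P(\Sigma\le1,\text{ a tangle exists})\le\sum_a\mathbb P(a\text{ is large})\,(p^{42}b^2\sigma_*^2)^q\le p^6d^2\,d^{-\delta q}=o(1).
$$
When (8) holds and there is no tangle, Lemmas 6(i) and 7 give $\mathbb E_\varepsilon\|M_\varepsilon-M_{\rm s}\|\le16e\sqrt q$.

**Step 3: Conclusion.** Markov's inequality in the signs now gives an absolute constant $C$ with
$$
\mathbb P(\|M_\varepsilon\|>C\sqrt q)\le3/400+o(1)\le1/72 .
$$
We use the Hoffmann-Jørgensen inequality for independent symmetric summands (Ledoux and Talagrand, 1991, Proposition 6.8). It states that $\mathbb P(\|M_\varepsilon\|>t)\le1/72$ implies
$$
\mathbb E\|M_\varepsilon\|^2\le18t^2+18\,\mathbb E\max_k\|Z_k\|^2 .
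$$
Since $\mathbb E\max_k\|Z_k\|^2\le\sigma^2\le1$, we obtain $\|M\|_{L^2}\le C'\delta^{-1/2}$. Undoing the scaling completes the proof. ∎

## Appendix B. Proofs for the two-sided inequalities

We repeatedly use that taking a submatrix or a conditional expectation does not increase $\|\cdot\|_{L^2}$.

### B.1 Proof of Theorem 2

We first prove (3) with $Y$ in place of $X$. Take the summands $Y_{ij}a_ih_j^T$. The right side of (3) equals $\sigma^2$, and
$$
F\le\sqrt v\,\|A\|_F\|H\|_F,\qquad\sigma_*\le\sqrt v\,\|A\|\|H\| .
$$
Moving expectations inside the norms gives
$$
\sigma^2\gtrsim v\big(\|A\|^2\|H\|_F^2+\|A\|_F^2\|H\|^2\big)\ge2F\sigma_* .
$$
In the symmetric case, where $A=I_n$, we obtain this by bounding the maximum over $i$ below by the average, and using that each column has at least $n-1$ entries of variance at least $c_0v$. Theorem 1 with $\delta=1/2$ now gives (3) for $Y$. This settles the asymmetric case.

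In the symmetric case it remains to compare $XH$ with $YH$. Since $\|W\|^2\ge\|W\|_F^2/n$ for a matrix with $n$ rows, both have $L^2$ norm at least of order $\sqrt v\|H\|_F$. The diagonal entries of the layers contribute at most $\sqrt v\|H\|_F$ to either.

Let $W^\circ$ be the contribution of the remaining entries. For $I\subseteq[n]$, let $W^I$ keep the terms $(\ell,i,j)$ with $i\in I$ and $j\notin I$. Then $W^I$ is a conditional expectation of a submatrix of $W^\circ$. Its average over all $I$ is $W^\circ/4$. Hence $\|W^\circ\|_{L^2}\asymp\max_I\|W^I\|_{L^2}$. The law of $W^I$ is the same for $X$ and $Y$, which completes the comparison. ∎

### B.2 Proof of Theorem 3

**Step 1: The bilinear form.** Let $V=AYG\tilde Y^TB^T$, with $A=B=I_n$ in the symmetric case. Condition on $\tilde Y$ and apply (3) for $Y$ with $H=G\tilde Y^TB^T$. This gives
$$
\|V\|_{L^2}^2\asymp\Lambda+\|DG\tilde Y^TB^T\|_{L^2}^2,\qquad
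\Lambda=\mathbb E\Big\|\sum_{i,j}Y_{ij}^2\|h_j\|^2a_ia_i^T\Big\| .
$$
Next condition on $Y$ and apply (3) to $B\tilde Y(G^TD)$. The second term is then seen to be comparable to $\Gamma_0^2+\Gamma_2^2$. The same argument for $V^T$ gives $\|V\|_{L^2}\gtrsim\Gamma_1$. It remains to show $\Lambda\lesssim\Gamma_1^2+\Gamma_2^2$.

Let $g_j^T$ be row $j$ of $G$. Since $h_j=\sum_{i,j'}\tilde Y_{ij'}G_{jj'}b_i$, we can write
$$
\|h_j\|^2=w_j+o_j,\qquad w_j=\sum_{j'}G_{jj'}^2\tilde D_{j'}^2,
$$
where $o_j$ collects the products of distinct variables. The covariance matrix $C_j$ of $h_j$ has trace $\mathbb Ew_j$ and norm at most $v\|g_j\|^2\|B\|^2$. Therefore
$$
\mathbb Eo_j^2\le2\|C_j\|_F^2\le2v\|g_j\|^2\|B\|^2\,\mathbb Ew_j .
$$
Indices with $\mathbb Ew_j=0$ have $h_j=0$ and may be ignored. For the others,
$$
\|h_j\|^2\le w_j+\mathbb Ew_j+\frac{o_j^2}{4\,\mathbb Ew_j}.
$$

Insert this into $\Lambda$. The first term contributes $\Gamma_1^2$. The second contributes at most $\Gamma_1^2$, by Jensen's inequality. Bounding the norm by the trace, the third contributes at most $v^2\|A\|_F^2\|G\|_F^2\|B\|^2$. This is $\lesssim\Gamma_2^2$, by moving the expectation inside the norm as in B.1.

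Thus $\|V\|_{L^2}\asymp\Gamma_0+\Gamma_1+\Gamma_2$, which proves (b).

**Step 2: Removing coincident indices.** Now let $A=B=I_n$, and expand $V$ as in (1). Call a term *degenerate* if $i=i'$ or, in the symmetric case, if $\{i,i'\}$ meets $\{j,j'\}$. Let $S^\circ$ and $V^\circ$ be the sums of the nondegenerate terms. Every term of $S^\circ$ belongs to $S_1$. Put $\mu=v\sqrt n\,\|G\|_F$.

For each $(\ell,j,j')$ there are at most $5n$ degenerate pairs $(i,i')$. Products of different pairs of distinct variables are orthogonal, and each such product arises from at most eight terms. Hence
$$
\mathbb E\|S_1-S^\circ\|_F^2+\mathbb E\|V-V^\circ\|_F^2\lesssim\mu^2 .
$$
Within a fixed entry $(i,i')$, a nondegenerate product is orthogonal to all other terms. So both $\mathbb E\|S_1\|_F^2$ and $\mathbb E\|V\|_F^2$ are at least $c_0^2v^2(n-2)(n-3)\|G\|_F^2$. It follows that $\|S_1\|_{L^2}\gtrsim\mu$ and $\|V\|_{L^2}\gtrsim\mu$. It therefore suffices to show that $\|S^\circ\|_{L^2}\asymp\|V^\circ\|_{L^2}$.

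**Step 3: Comparison by coloring.** In the symmetric case, let $\chi$ be a partition of $[n]$ into sets $I,I',J$. Let $S^\chi$ and $V^\chi$ keep the terms with $i\in I$, $i'\in I'$ and $j,j'\in J$. They have the same law, because the entries indexed by $I\times J$ and $I'\times J$ are all independent. Also $S^\chi$ is a conditional expectation of a submatrix of $S^\circ$, so $\|S^\chi\|_{L^2}\le\|S^\circ\|_{L^2}$.

Split $S^\circ=S_=+S_{\ne}$ according to whether $j=j'$. Assign nodes independently to $I,I',J$ with probabilities $\frac{1-t}2,\frac{1-t}2,t$. Then
$$
\mathbb E_\chi S^\chi=\frac{(1-t)^2}{4}\big(tS_=+t^2S_{\ne}\big).
$$
Hence $S^\circ$ is a fixed linear combination of these averages at $t=1/3$ and $t=2/3$. This gives $\|S^\circ\|_{L^2}\asymp\max_\chi\|S^\chi\|_{L^2}$. The same holds for $V^\circ$, which proves the comparison.

In the asymmetric case, partition the rows into $I,I'$ uniformly at random and leave $j,j'$ unrestricted. Then $\mathbb E_\chi S^\chi=S^\circ/4$, and the argument is unchanged. ∎

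## Appendix C. Proofs for Bernstein and heavy-tailed entries

We first record two standard estimates.

**Lemma 8.** *Let $\xi_k$ be independent, and let $B_k$ be fixed positive semidefinite matrices.*

*(i) If the $\xi_k$ are $(v,R)$-Bernstein and the dimension is at most $e^\lambda$, then*
$$
\mathbb E\Big\|\sum\xi_k^2B_k\Big\|\le16v\Big\|\sum B_k\Big\|+4R^2\lambda^2\max_k\|B_k\| .
$$

*(ii) If $\mathbb E|\xi_k|^{2s}\le K$ with $1\le s\le2$, then*
$$
\mathbb E\Big\|\sum\xi_k^2B_k\Big\|\le K^{1/s}\Big[\Big\|\sum B_k\Big\|+2\Big(\sum\|B_k\|_F^s\Big)^{1/s}\Big].
$$

*Proof.* (i) Rescale so that $R=\max_k\|B_k\|=1$. Summing the moment bounds gives $\mathbb E\xi_k^2e^{|\xi_k|/2}\le8v$. The terms with $|\xi_k|>2\lambda$ therefore have expected trace at most $8v\|\sum B_k\|$.

Put $\zeta_k=\xi_k^2\mathbf 1(|\xi_k|\le2\lambda)$ and $t=1/(4\lambda)$, so that $t\zeta_k\le|\xi_k|/2$. For $0\le b\le1$ we have $\mathbb Ee^{tb\zeta_k}\le1+8vtb$. Hence $\log\mathbb Ee^{t\zeta_kB_k}\preceq8vtB_k$. For independent symmetric matrices $W_k$, Lemma 3.4 of Tropp (2012) gives
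$$
\mathbb E\operatorname{tr}e^{\sum W_k}\le\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{W_k}\Big).
$$
It follows that $\mathbb E\|\sum\zeta_kB_k\|\le\lambda/t+8v\|\sum B_k\|$.

(ii) The mean has norm at most $K^{1/s}\|\sum B_k\|$. By symmetrization, the expected Frobenius norm of the centered sum is at most $2\,\mathbb E(\sum\xi_k^4\|B_k\|_F^2)^{1/2}$. Bound the $\ell_2$ norm by the $\ell_s$ norm and apply Jensen's inequality. ∎

In both corollaries we may impose Assumption 1 for the upper bound. Add an independent random sign to each independent entry, multiplied by $\sqrt v$ in Corollary 4. By conditional Jensen, this cannot decrease $\|S_1\|_{L^2}$. The new entries are $(4v,2R)$-Bernstein with variances in $[v,2v]$ in Corollary 4. In Corollary 5 they have variances in $[1,3]$ and $\alpha$th moments at most 24.

With $A=B=I_n$ and $w_j=\|\tilde Dg_j\|^2$ as in B.2, we have
$$
\Gamma_1^2=\mathbb E\Big\|\sum_{i,j}Y_{ij}^2w_je_ie_i^T\Big\|,\qquad
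\Gamma_0^2=\mathbb E\Big\|\sum_{i,j}Y_{ij}^2(\tilde Dg_j)(\tilde Dg_j)^T\Big\| . \tag{9}
$$
The coefficient matrices in these two sums have rank at most one and norm $w_j$. Their sums have norms $\sum_jw_j$ and $n\|G\tilde D\|^2$ respectively. The quantity $\Gamma_2$ is $\Gamma_1$ with $G^T$ in place of $G$.

*Proof of Corollary 4.* Apply Lemma 8(i) to (9), conditionally on $\tilde Y$:
$$
\Gamma_0^2+\Gamma_1^2\lesssim v^2n\|G\|_F^2+vn\,\mathbb E\|G\tilde D\|^2+R^2\lambda^2\,\mathbb E\max_jw_j .
$$
Apply it again to $G\tilde D^2G^T$ and to $\operatorname{diag}(w_j)$, both of which are linear in the $\tilde Y_{ij}^2$:
$$
\mathbb E\|G\tilde D\|^2\lesssim vn\|G\|^2+R^2\lambda^2\sigma_2^2,\qquad
\mathbb E\max_jw_j\lesssim vn\sigma_2^2+R^2\lambda^2\sigma_3^2 .
$$
Substituting these bounds and using Theorem 3(a) gives (4). ∎

*Proof of Corollary 5.* Put $s=\alpha/2$ and $m=n^2L$. Since $\|g_j\|\le1$, Minkowski's inequality gives $(\mathbb Ew_j^s)^{1/s}\lesssim n$. Lemma 8(ii) gives $\mathbb E\|G\tilde D\|^2\lesssim n+m^{1/s}$. Applying it also to (9) yields
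$$
\Gamma_0^2+\Gamma_1^2\lesssim n^2L+n\,m^{1/s}.
$$
The upper bound follows from Theorem 3(a).

For the lower bound, give each entry a random sign. Let its absolute value be $m^{1/\alpha}$ with probability $1/m$, and 1 otherwise. Its variance lies in $[1,2]$, and its $\alpha$th moment is at most 2.

Replacing the maximum by an average gives $\Gamma_1^2\ge n\|G\|_F^2=n^2L$. The matrix $Y$ has $m$ entries, so it contains one of size $m^{1/\alpha}$ with probability at least $1/2$. Since $G$ is orthogonal, Jensen's inequality gives
$$
\Gamma_0^2\ge\mathbb E\big\|DG(\mathbb E\tilde D^2)G^TD\big\|\ge n\,\mathbb E\max_jD_j^2\ge\tfrac12\,n\,m^{2/\alpha}.
$$
The lower bound in Theorem 3(a) completes the proof. ∎
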